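# Stability of Sequential Partial Update LMS Without the Independence Assumption: The Order of the Worst-Case Step-Size Limit for Bounded Inputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential partial update LMS (S-LMS) saves computation by adapting $P$ blocks of coefficients in turn. Godavarti and Hero [1] proved that, for stationary signals with independent input vectors, it converges in the mean whenever LMS does. In this paper we remove the independence assumption and establish stability in mean square. Consider stationary $m$-dependent vector inputs, of any dimension, with $\|X_k\|^2\le B$ and eigenvalue spread at most $\kappa$. For every $P\ge2$, the worst-case step-size limit of S-LMS is, up to absolute constants,

$$\frac{1}{B\big(1+\sqrt{\kappa\,m\lceil m/P\rceil}\,\big)},$$

whereas LMS is stable for all $\mu<2/B$. The sufficient condition extends to bounded mixing inputs and, in the independent case, to unbounded inputs under a fourth-moment condition. We also give a stationary two-tap delay-line input for which LMS is mean-square stable and S-LMS diverges in the mean.

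## 1. INTRODUCTION

Updating only some coefficients of an LMS filter at each iteration lowers its cost, which matters in long filters and low-power receivers. S-LMS [2] uses the simplest schedule: it visits fixed blocks cyclically. Its analysis is harder than that of LMS because a partial update can increase the coefficient error, however small the step size $\mu$ is.

In [1, Theorem 2], S-LMS was shown to converge in the mean for $\mu<2/\lambda_{\max}$, the range of LMS, when the input vectors are stationary and independent. The authors listed mean-square analysis and the removal of independence as open problems. They also reported finding no stationary signal for which LMS is stable and S-LMS is not. The divergent examples in [1, 3] use cyclo-stationary or periodic signals.

Dependent data can be treated by the general theory of linear stochastic approximation [4, 5]. Noisy cyclic block methods are placed in such a framework in [6]. For update matrices bounded by $B$ with mixing time $m$, the condition of [4] allows a step of order $\lambda_{\min}/(B^2m)$, which is at most $1/(B\kappa m)$. The condition of [5] shrinks with $\lambda_{\min}$ even for independent data.

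Here we determine the correct order for S-LMS. Put $\chi=\sqrt{\kappa\,m\lceil m/P\rceil}$.

- For i.i.d. inputs with $E[\|X\|^2XX^H]\preceq B\,E[XX^H]$, S-LMS is mean-square stable if $\mu B\le1/3$ (Theorem 2).
- For stationary inputs with $\|X_k\|^2\le B$ and memory $m\ge1$, it is mean-square stable if $\mu B\chi\le1/20$ (Theorem 3).
- Over bounded $m$-dependent vector inputs, these conditions are optimal up to an absolute constant, simultaneously in $\kappa$, $m$ and $P\ge2$ (Theorem 4).

Thus dependence between adjacent input vectors alone can cost a factor of order $\sqrt\kappa$, and it cannot cost more. Theorem 3 applies to tapped delay lines. For delay lines we prove optimality only in $m$, with $P=2$.

Section 2 describes the algorithm. Independent and dependent signals are analyzed in Sections 3 and 4, and worst-case signals are constructed in Section 5. Section 6 contains the delay-line example, and Section 7 concludes.

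## 2. ALGORITHM DESCRIPTION

Let $X_k\in\mathbb C^N$ be strictly stationary, let $A_k=X_kX_k^H$, and assume $R=E[A_k]\succ0$. The extreme eigenvalues of $R$ are $\lambda_{\min}$ and $\lambda_{\max}$, and its spread is $\kappa=\lambda_{\max}/\lambda_{\min}$.

Partition the coordinates into $P$ blocks with coordinate projections $I_0,\dots,I_{P-1}$, and put $I_k=I_{k\bmod P}$. The desired response is $d_k=W_{opt}^HX_k+n_k$, where the noise is i.i.d., has zero mean and finite variance, and is independent of the input. The update is

$$W_{k+1}=W_k+\mu\,(d_k-W_k^HX_k)^*I_kX_k .$$

Stability is a property of the homogeneous recursion for $V_k=W_k-W_{opt}$:

$$V_{k+1}=(I-\mu I_kA_k)V_k. \tag{1}$$

We call S-LMS *mean-square stable* if $E\|V_{nP}\|^2$ in (1) decays exponentially for every deterministic $V_0$. The noise does not change $E[V_k]$. Its contributions from different times are orthogonal, so for bounded inputs the estimates below, which hold from every starting phase, also keep the noisy error bounded in mean square.

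Cycle $n$ consists of the times $nP\le k<(n+1)P$. Define

$$u_k=V_{k+1}-V_k,\qquad z_n=V_{nP},\qquad \Delta_n=z_{n+1}-z_n .$$

We use the Gauss–Seidel splitting $R=L+D+L^H$, with $L=\sum_{i>j}I_iRI_j$. Within a cycle the increments $u_k$ have disjoint supports. Hence, with $k$ ranging over cycle $n$,

$$\|\Delta_n\|^2=\sum_k\|u_k\|^2,\quad \|V_k-z_n\|\le\|\Delta_n\|,\quad I_kV_k=I_kz_n,\quad \sum_kI_kRV_k=Rz_n+L\Delta_n. \tag{2}$$

Throughout we assume the moment condition used in [7],

$$E[\|X_k\|^2A_k]\preceq BR. \tag{3}$$

It holds if $\|X_k\|^2\le B$, and for zero-mean Gaussian inputs with $B=3\operatorname{tr}R$.

Rescaling the input replaces $(\mu,B)$ by $(\mu B,1)$, so in the proofs of Sections 3 and 4 we take $B=1$. Then $(\operatorname{tr}R)^2\le E\|X_k\|^4\le\operatorname{tr}R$, which gives

$$E\|X_k\|^4\le1,\qquad \|L\|\le\|R\|_F\le\sqrt{\lambda_{\max}}\le1. \tag{4}$$

Let $A=XX^H$ be a copy of $A_0$ independent of the whole input. Over cycle $n$,

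$$\Big(\sum_kE\|I_kAV_k\|^2\Big)^{1/2}\le\big(E[z_n^HRz_n]\big)^{1/2}+\big(E\|\Delta_n\|^2\big)^{1/2}. \tag{5}$$

To see this, write $V_k=z_n+(V_k-z_n)$ and use Minkowski's inequality. The first part is bounded by (3). The second is bounded by (4), because $\|I_kA(V_k-z_n)\|\le\|I_kX\|\|X\|\|\Delta_n\|$.

## 3. ANALYSIS: INDEPENDENT SIGNALS

We build a Lyapunov function whose conditioning does not depend on $\kappa$, $N$ or $P$. Its existence comes from the following known result, in which $\rho$ denotes spectral radius.

**Theorem 1** [1, Theorem 2]. *If $R\succ0$ and $0<\mu\lambda_{\max}<2$, then $M=(I-\mu I_{P-1}R)\cdots(I-\mu I_0R)$ satisfies $\rho(M)<1$.*

**Lemma 1.** *Let $B=1$, $0<\mu\le1/3$ and $T=I+\mu L$. There is a matrix $Q$ with $\frac34I\preceq Q\preceq\frac32I$ such that*

$$T^HQT-(T-\mu R)^HQ(T-\mu R)=2\mu R. \tag{6}$$

*Proof.* Applying (2) with $A_k$ replaced by $R$ gives $M=T^{-1}(T-\mu R)$. By Theorem 1,

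$$Q=2\mu\,T^{-H}\Big(\sum_{j\ge0}(M^j)^HRM^j\Big)T^{-1}$$

is well defined. It is positive definite and solves (6).

With $Z=T-\mu R/2$, equation (6) reads $Z^HQR+RQZ=2R$. Thus $R(QZ-I)$ is skew-Hermitian. It follows that $QZ-I$ is similar to a skew-Hermitian matrix, so $\operatorname{tr}[(QZ-I)^2]\le0$.

Write $Z=\Gamma^{1/2}(I+S)\Gamma^{1/2}$, where

$$\Gamma=I-\tfrac\mu2D,\qquad S=\tfrac\mu2\,\Gamma^{-1/2}(L-L^H)\Gamma^{-1/2}.$$

By (4), $\frac56I\preceq\Gamma\preceq I$, and the skew-Hermitian matrix $S$ has $\|S\|_F\le1/5$.

Put $\tilde Q=\Gamma^{1/2}Q\Gamma^{1/2}$. Then $QZ-I$ is similar to $\tilde Q-I+\tilde QS$. Since $\operatorname{tr}[(\tilde Q-I)\tilde QS]$ is purely imaginary, taking real parts gives

$$0\ge\|\tilde Q-I\|_F^2-\|\tilde Q^{1/2}S\tilde Q^{1/2}\|_F^2 .$$

Therefore $\|\tilde Q-I\|\le\|\tilde Q\|/5$. This implies $\|\tilde Q\|\le5/4$ and $\|\tilde Q-I\|\le1/4$, and the bounds on $Q$ follow. □

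**Theorem 2.** *Let the $X_k$ be i.i.d. and satisfy (3). If $0<\mu B\le1/3$, then for every partition*

$$E\|V_{nP}\|^2\le8\,(1-\mu\lambda_{\min}/4)^n\|V_0\|^2 .$$

*Proof.* By (2),

$$Tz_{n+1}=(T-\mu R)z_n+\xi_n,\qquad \xi_n=-\mu\sum_kI_k(A_k-R)V_k .$$

Each summand of $\xi_n$ is $u_k$ minus its conditional mean given the past, and the summands have disjoint supports. Hence $E[\xi_n\mid z_n]=0$ and $E\|\xi_n\|^2\le E\|\Delta_n\|^2$.

By independence, the left side of (5) equals $(E\|\Delta_n\|^2)^{1/2}/\mu$. Thus

$$E\|\Delta_n\|^2\le\frac{\mu^2}{(1-\mu)^2}E[z_n^HRz_n]\le\tfrac34\mu\,E[z_n^HRz_n].$$

Let $f(z)=z^HT^HQTz$. Lemma 1 and (4) give $\frac13\|z\|^2\le f(z)\le\frac83\|z\|^2$. By (6),

$$Ef(z_{n+1})\le Ef(z_n)-\big(2-\tfrac98\big)\mu\,E[z_n^HRz_n]\le(1-\mu\lambda_{\min}/4)\,Ef(z_n).$$

Iterating proves the claim. □

## 4. ANALYSIS: DEPENDENT SIGNALS

Now suppose $\|X_k\|^2\le B$. Let $\mathcal F_k=\sigma(X_l:l<k)$ and $\eta=\lambda_{\min}/(100P)$. We say that the input has *memory $m$* if, almost surely, for all $k$ and $i$,

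$$\big\|E[A_k\mid\mathcal F_{k-m}]-R\big\|\le\eta,\qquad \big\|E[A_kI_iA_k\mid\mathcal F_{k-m}]-E[A_kI_iA_k]\big\|\le\eta B. \tag{7}$$

An input is *$m$-dependent* if $(X_l)_{l\le k}$ and $(X_l)_{l>k+m}$ are independent for every $k$. In that case both left sides of (7) vanish. A $\varphi$-mixing input satisfies (7) once $2B\varphi(m+1)\le\eta$.

Conditioning on a delayed iterate is standard; see [4], and see [8] for self-bounding arguments in this setting. The gain here comes from bounding the increments by the output error $z_n^HRz_n$, and from their disjoint supports.

**Theorem 3.** *Let the input be stationary, with $\|X_k\|^2\le B$ and memory $m\ge1$. If*

$$0<\mu B\sqrt{\kappa\,m\lceil m/P\rceil}\le\tfrac1{20},$$

*then $E\|V_{nP}\|^2\le(1-\mu\lambda_{\min})^n\|V_0\|^2$ for all $n\ge0$.*

*Proof.* Put $q=\lceil m/P\rceil$, $w=(1-\mu\lambda_{\min})^{-1}$ and $h=\sqrt{mqw^q}\ge1$. Since $q\mu\lambda_{\min}\le1/20$, we have $w^q\le20/19$. Hence $\mu h\sqrt\kappa\le1/19$.

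Fix a number of cycles $n_0$. For a sequence of random vectors define the norm

$$|||Y_k|||^2=\sum_{0\le k<n_0P}w^{\lfloor k/P\rfloor}E\|Y_k\|^2,$$

and set

$$a=|||u_k|||,\qquad b^2=\sum_{n<n_0}w^nE[z_n^HRz_n],\qquad g^2=\sum_{n<n_0}w^nE\|z_n\|^2\le b^2/\lambda_{\min}.$$

Let $U_k=V_{\max(k-m,0)}$, which is $\mathcal F_{k-m}$-measurable, and let $\delta_k=V_k-U_k$.

We first bound the increments. A block is updated at most $q$ times in $m$ steps, so $\|\delta_k\|^2\le q\sum_{l=k-m}^{k-1}\|u_l\|^2$, with $u_l=0$ for $l<0$. Each $l$ occurs for at most $m$ values of $k$, whose weights exceed that of $l$ by a factor of at most $w^q$. Therefore

$$|||\delta_k|||\le ha. \tag{8}$$

By (2) and (8), $|||U_k|||\le\sqrt P(g+a)+ha$. This bound, (2) and (5) give, respectively,

$$\sqrt\eta\,|||U_k|||\le\frac{b+2ha}{10},\qquad |||I_kU_k|||\le g+ha,\qquad |||I_kAV_k|||\le b+a. \tag{9}$$

Next replace $V_k$ by $U_k$, apply the second inequality of (7), and replace $U_k$ by $V_k$ again:

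$$\begin{aligned}
a/\mu=|||I_kA_kV_k|||&\le|||I_kAU_k|||+\sqrt\eta\,|||U_k|||+ha\\
&\le|||I_kAV_k|||+\sqrt\eta\,|||U_k|||+2ha\\
&\le1.1\,b+3.2\,ha .
\end{aligned}$$

Since $\mu h\sqrt\kappa\le1/19$, it follows that

$$a\le\tfrac43\mu b,\qquad \sqrt\kappa\,ha\le b/14. \tag{10}$$

We now compute the change over one cycle. Start from $\|V_{k+1}\|^2-\|V_k\|^2=2\operatorname{Re}V_k^Hu_k+\|u_k\|^2$, substitute $V_k=U_k+\delta_k$, and use (2). The result is

$$\frac{\|z_{n+1}\|^2-\|z_n\|^2}{2\mu}=-z_n^HRz_n+\operatorname{Re}\Big\{-z_n^HL\Delta_n+\sum_k\zeta_k\Big\},$$

where

$$\zeta_k=-U_k^HI_k(A_k-R)U_k-U_k^HI_k(A_k-R)\delta_k+\delta_k^HI_kRV_k+\frac{\delta_k^Hu_k+\frac12\|u_k\|^2}{\mu}.$$

Take expectations, multiply by $w^n$, and sum over $n<n_0$. The leading term becomes $-b^2$. The five remaining terms are bounded in absolute value by Cauchy–Schwarz and (8)–(10).

1. By (4), the term containing $L$ is at most $\sqrt{\lambda_{\max}}\,ga\le\sqrt\kappa\,ba\le0.08\,b^2$.

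2. By (7), the first term of $\zeta_k$ contributes at most $\eta\,|||U_k|||^2\le0.02\,b^2$.

3. We have $A_k^2\preceq A_k$, $E[A_k\mid\mathcal F_{k-m}]\preceq1.01\lambda_{\max}I$ and $R^2\preceq\lambda_{\max}I$. Hence $|||(A_k-R)I_kU_k|||\le2.01\sqrt{\lambda_{\max}}\,(g+ha)$. The second term of $\zeta_k$ contributes at most $2.01(\sqrt\kappa\,b+ha)ha\le0.16\,b^2$.

4. By Jensen's inequality, $|||I_kRV_k|||\le|||I_kAV_k|||$. The third term contributes at most $ha(b+a)\le0.08\,b^2$.

5. The last term contributes at most $\frac32ha^2/\mu\le0.15\,b^2$.

These bounds add up to at most $b^2/2$. Therefore

$$\sum_{n<n_0}w^n\big(E\|z_{n+1}\|^2-E\|z_n\|^2\big)\le-\mu b^2\le-\mu\lambda_{\min}g^2 .$$

Rearranging gives $\sum_{n<n_0}\big(w^nE\|z_{n+1}\|^2-w^{n-1}E\|z_n\|^2\big)\le0$. This sum telescopes, and we obtain $w^{n_0}E\|z_{n_0}\|^2\le\|V_0\|^2$. □

## 5. ANALYSIS: WORST-CASE SIGNALS

The divergent signals are made of rare bursts. A *burst* is a random sequence $(Y_0,\dots,Y_{\ell-1})$ of real vectors that takes finitely many values. Let the symbols $\omega_j$, $j\in\mathbb Z$, be i.i.d. Each is a copy of the burst with probability $p$ and is empty otherwise.

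A *burst input* is a fixed function $X_k$ of $(\omega_{k-\ell+1},\dots,\omega_k)$ with two properties. It is zero when all these symbols are empty, and it equals $(\omega_j)_{k-j}$ when $\omega_j$ is the only nonempty one. Such an input is stationary and $(\ell-1)$-dependent. In Lemmas 3 and 4 we set $X_k=0$ in all other cases, so that

$$R=p(1-p)^{\ell-1}\sum_tE[Y_tY_t^T]. \tag{11}$$

For a burst arriving at phase $\phi$ of the schedule, define

$$M_\phi=(I-\mu I_{\phi+\ell-1}Y_{\ell-1}Y_{\ell-1}^T)\cdots(I-\mu I_\phi Y_0Y_0^T),\qquad G=\sum_{\phi=0}^{P-1}\big(E[M_\phi]-I\big).$$

The next proof enlarges the state as in exact expectation analysis [9].

**Lemma 2.** *If $G$ has an eigenvalue with positive real part, then for all sufficiently small $p>0$ there is a $V_0$ for which $\|E[V_{nP}]\|$ grows exponentially.*

*Proof.* Let $s_n=(\omega_{nP-\ell+1},\dots,\omega_{nP-1})$ and $y_n(s)=E[V_{nP}\mathbf 1_{\{s_n=s\}}]$. There are finite matrices $\mathcal T_p$ and $\mathcal J_p$, polynomial in $p$, such that $y_{n+1}=\mathcal T_py_n$ and $y_0=\mathcal J_pV_0$. Let $\mathcal S$ denote summation over $s$. Then $E[V_{nP}]=\Psi_n(p)V_0$, where $\Psi_n(p)=\mathcal S\mathcal T_p^n\mathcal J_p$.

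At $p=0$ all new symbols are empty. Hence $\mathcal T_0^\ell$ maps into the $N$-dimensional range of $\mathcal J_0$, on which $\mathcal T_0$ is the identity. So $\mathcal T_0$ has a semisimple eigenvalue 1 of multiplicity $N$, and its other eigenvalues are zero.

For complex $p$ in a small disc, the Riesz projection $\mathcal P_p$ for the eigenvalues near 1 is analytic. Define $\Lambda_p$ by $\mathcal T_p\mathcal P_p\mathcal J_p=\mathcal P_p\mathcal J_p\Lambda_p$, and put $C_p=\mathcal S\mathcal P_p\mathcal J_p$. Then $C_0=\Lambda_0=I$ and, uniformly on the disc,

$$\Psi_n(p)=C_p\Lambda_p^n+O(2^{-n}).$$

Cauchy's estimate gives $\Psi_n'(0)=n\Lambda_0'+O(1)$.

On the other hand, $\Psi_n'(0)$ is the sum, over all arrival times, of the expected product with a single burst minus $I$. At most $2\ell$ of these bursts are cut by the ends of the time interval, so $\Psi_n'(0)=nG+O(1)$. Thus $\Lambda_p=I+pG+O(p^2)$. For small $p>0$, $\rho(\Lambda_p)>1$ and $C_p$ is invertible. □

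The first construction has two stages. The first copies the error along a weakly excited direction into auxiliary coefficients. The second feeds it back with the wrong sign.

**Lemma 3.** *Let $P\ge2$, $m\ge1$ and $\kappa\ge1$. Put $\tau=\lceil m/2\rceil$ and $r=\min(P,4\tau)$, and suppose $\kappa r\ge K_0:=4\cdot10^{10}$. There is a stationary $m$-dependent input with $N=2P$, spread $\kappa$ and $\|X_k\|^2\le B=3/2$ for which S-LMS diverges in the mean at a step size with $\mu B\le85/\chi$.*

*Proof.* Work in $\mathbb R^P\oplus\mathbb R^P$, with indices modulo $P$. Block $i$ consists of coordinate $i$ of both halves. Let

$$v=P^{-1/2}(1,\dots,1)^T,\qquad \Pi=I-vv^T,\qquad \epsilon=(P\kappa)^{-1/2}.$$

Choose uniformly a set $\Omega$ of $r$ cyclically consecutive indices. Independently, choose $2P$ independent uniform signs $s_i,\sigma_i$. Define vectors supported on $\Omega$ by

$$a_t(i)=s_{i-t}/\sqrt r,\qquad b(i)=\sigma_i/\sqrt{2r},\qquad b_t(i)=\sigma_is_{i-t}/\sqrt{2r}\qquad(i\in\Omega).$$

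The burst has length $2\tau\le m+1$:

$$Y_t=(\epsilon v,\ b_t)\quad(0\le t<\tau),\qquad Y_t=(\Pi a_t,\ b)\quad(\tau\le t<2\tau).$$

Then $\|Y_t\|^2\le3/2$ and $\sum_tE[Y_tY_t^T]=\tau\operatorname{diag}(\epsilon^2vv^T+\Pi/P,\ I/P)$. By (11) the spread is $\kappa$.

The law of the burst is invariant under a simultaneous cyclic shift of both halves, and under negation of the second half. The shift permutes the phases, and the negation commutes with every $I_i$. Hence $G$ commutes with both maps. Their common fixed vectors are the multiples of $V_0=(v,0)$. Therefore $GV_0=\gamma V_0$ with $\gamma=V_0^TGV_0$, and it suffices to show $\gamma>0$.

For a given phase $\phi$, define

$$f_t=Y_t^TV_0=\epsilon\mathbf 1_{\{t<\tau\}},\qquad c_t=V_0^TI_{\phi+t}Y_t,\qquad K_{tl}=Y_t^TI_{\phi+l}Y_l\,\mathbf 1_{\{l<t\}}.$$

The outputs $Y_t^TV_t$ during the burst form the vector $(I+\mu K)^{-1}f$. Consequently

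$$V_0^T(M_\phi-I)V_0=-\mu c^Tf+\mu^2c^TKf-\mu^3c^TK^2(I+\mu K)^{-1}f. \tag{12}$$

The entries of $\Pi a_t$ have modulus at most $2/\sqrt r$. So $\|I_iY_t\|^2\le5/r$ for all $i,t$, and $\|K\|_\infty\le\beta:=10\tau/r$.

Put $\nu=\sqrt{r/P}\ge\epsilon$. For $t<\tau$ we have $c_t=\epsilon/P$. For $t\ge\tau$ we have $\sum_\phi|c_t|=\|\Pi a_t\|_1/\sqrt P\le2\nu$. It follows that

$$\sum_\phi c^Tf=\tau\epsilon^2,\qquad \sum_\phi\|c\|_1\le3\tau\nu .$$

If $\mu\beta\le1/2$, the last term of (12), summed over $\phi$, therefore has modulus at most $6\mu^3\beta^2\tau\nu\epsilon$.

It remains to estimate $\sum_\phi E[c^TKf]$. The terms with $t<\tau$ have total modulus at most $\beta\tau\epsilon^2$. For $l<\tau\le t$,

$$K_{tl}=\frac{\epsilon\,(\Pi a_t)(\phi+l)}{\sqrt P}+\frac{s_\phi\mathbf 1_\Omega(\phi+l)}{2r}.$$

The first summand contributes at most $4\tau^2\epsilon^2/P\le\beta\tau\epsilon^2$ in modulus. For the second, note that

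$$E[c_ts_\phi\mid\Omega]=\frac{(1-1/P)\,\mathbf 1_\Omega(\phi+t)}{\sqrt{Pr}}.$$

For each of the $\tau^2$ pairs $(t,l)$, at least $r/2$ phases put both $\phi+t$ and $\phi+l$ in $\Omega$. So the second summand contributes at least $\epsilon\tau^2/(8\sqrt{Pr})=\beta\tau\nu\epsilon/80$.

With $\theta=\mu\beta$, and since $\epsilon/\nu=(\kappa r)^{-1/2}$, we obtain

$$\gamma\ge\mu\tau\nu\epsilon\Big(\frac{\theta}{80}-6\theta^2-\frac{1+2\theta}{\sqrt{\kappa r}}\Big).$$

Choose $\theta=200/\sqrt{\kappa r}\le10^{-3}$. The bracket is then at least $(1.3-1.002)/\sqrt{\kappa r}>0$, so Lemma 2 applies.

Finally, $\mu B=30\sqrt r/(\tau\sqrt\kappa)$. We have $rm\lceil m/P\rceil\le8\tau^2$, by $r\le4\tau$ when $m\le P$ and by $r\le P$ otherwise. Hence $\mu B\le30\sqrt8/\chi\le85/\chi$. □

When $\kappa$ and $P$ are both bounded, we use the periodic instability observed in [1–3], placed inside a stationary signal.

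**Lemma 4.** *Let $N=P\ge2$, $0<\mu\le1/9$, and let $q$ be an integer with $(1+\mu)^q>3P^2$. There is a stationary $qP$-dependent input with $\|X_k\|^2\le9$ and $\kappa=1$ for which S-LMS diverges in the mean.*

*Proof.* Let $\mathbf e_0,\dots,\mathbf e_{P-1}$ be the standard basis. The burst repeats one of the following equally likely patterns of length $P$, $q$ times:

$$(\mathbf e_0-2\mathbf e_1,\ \mathbf e_1-2\mathbf e_0,\ 0,\dots,0),\qquad (2\mathbf e_0+2\mathbf e_1,\ 0,\ 3\mathbf e_2,\dots,3\mathbf e_{P-1}).$$

The outer products in the two patterns sum to $9I$, so $\kappa=1$.

For the first pattern every factor of $M_\phi$ is entrywise nonnegative, so $\operatorname{tr}M_\phi\ge0$. At phase 0, one period acts on the first two coordinates by

$$F=\begin{pmatrix}1&0\\2\mu&1-\mu\end{pmatrix}\begin{pmatrix}1-\mu&2\mu\\0&1\end{pmatrix}.$$

Since $F\mathbf 1\ge(1+\mu)\mathbf 1$ and $\det F>0$, both eigenvalues of $F$ are positive and one is at least $1+\mu$. Thus $\operatorname{tr}M_0\ge(1+\mu)^q$.

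For the second pattern every factor has $\infty$-norm at most 1, so $\operatorname{tr}M_\phi\ge-P$. Altogether $2\operatorname{tr}G\ge(1+\mu)^q-3P^2>0$, and Lemma 2 applies. □

Now fix $B>0$, $\kappa\ge1$, $m\ge0$ and $P\ge2$. Consider all filter lengths divisible by $P$, all partitions into $P$ equal blocks, and all stationary $m$-dependent vector inputs with $\|X_k\|^2\le B$ and spread at most $\kappa$. Let $\mu_*$ be the supremum of those $\mu_0$ for which S-LMS is mean-square stable throughout this class whenever $0<\mu<\mu_0$.

**Theorem 4.** *There are absolute constants $C$ and $\chi_0$ such that, with $\chi=\sqrt{\kappa m\lceil m/P\rceil}$,*

$$\frac1{20B(1+\chi)}\le\mu_*\le\frac{C}{B(1+\chi)}.$$

*If $\chi\ge\chi_0$, some real input in the class makes S-LMS diverge in the mean at a step size no larger than the right side. Full update LMS is mean-square stable throughout the class for $0<\mu<2/B$.*

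*Proof.* The lower bound follows from Theorem 2 if $m=0$ and from Theorem 3 if $m\ge1$.

Suppose $\chi\ge2\sqrt{K_0}$, and let $\tau,r$ be as in Lemma 3. If $\kappa r\ge K_0$, that lemma gives the divergent input after rescaling.

Otherwise $r=P$, because $r=4\tau$ would imply $m\le P$ and $\chi^2=\kappa m<K_0$. Hence $\kappa P<K_0$. Since $\chi\le\sqrt{\kappa P}\,\lceil m/P\rceil$, the integer $q=\lfloor m/P\rfloor$ is at least $\chi/(2\sqrt{K_0})$. Take

$$\mu=\frac{2\ln(3P^2)}q\le\frac{4\sqrt{K_0}\,\ln(3K_0^2)}{\chi}.$$

For $\chi$ at least an absolute constant $\chi_0$, we have $\mu\le1/9$ and $(1+\mu)^q>e^{\mu q/2}=3P^2$. Lemma 4 then gives the divergent input after rescaling.

For $\chi<\chi_0$ it suffices to show $\mu_*\le2/B$. Let the $X_k$ be i.i.d. and uniform on the vectors $\sqrt B\,\mathbf e_j$. At $\mu=2/B$ each update changes one sign or does nothing, so $\|V_k\|$ is constant.

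The claim for LMS is classical, and we include the short argument. For $\mu B<2$, a full update gives

$$\|V_{k+1}\|^2\le\|V_k\|^2-\mu(2-\mu B)|X_k^HV_k|^2 .$$

Also $|X_k^HV_{k-m}|\le|X_k^HV_k|+2\sum_{l=k-m}^{k-1}|X_l^HV_l|$, and $X_k$ is independent of $V_{k-m}$. Cauchy–Schwarz now yields, for $k\ge m$,

$$E\|V_{k+1}\|^2\le\Big(1-\frac{\mu(2-\mu B)\lambda_{\min}}{1+4m}\Big)E\|V_{k-m}\|^2 .\qquad\square$$

## 6. EXAMPLE

Divergence also occurs for a two-tap delay line $X_k=(x_k,x_{k-1})^T$ with alternating updates. Fix an integer $q\ge17$. A scalar burst $(y_0,\dots,y_{2q-1})$ is chosen uniformly from the four sequences

$$\pm(1,-2,\dots,1,-2),\qquad \pm(\sqrt2,\dots,\sqrt2).$$

Bursts start independently with probability $p$ at each time. Let $x_k$ be the current sample of the active burst when exactly one is active, and zero otherwise. Then $X_k$ is a burst input with $\ell=2q+1$ and $Y_t=(y_t,y_{t-1})^T$, where $y_{-1}=y_{2q}=0$. It is stationary and $2q$-dependent, and we may take $B=8$.

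Adjacent samples of one burst have product $2$ or $-2$ with equal probability, and different bursts have independent signs. Hence $E[x_kx_{k-1}]=0$ and $\kappa=1$.

Take $\mu=4/q$. For the alternating bursts all factors are nonnegative, and

$$M_0=F^{q-1}\begin{pmatrix}1&0\\2\mu&1-\mu\end{pmatrix}\begin{pmatrix}1-\mu&0\\0&1\end{pmatrix}.$$

This matrix has positive determinant and satisfies $M_0\mathbf 1\ge(1-\mu)(1+\mu)^{q-1}\mathbf 1$. For the constant bursts all factors have $\infty$-norm at most 1. As in Lemma 4,

$$2\operatorname{tr}G\ge(1-\mu)(1+\mu)^{q-1}-12\ge0.6\,e^{3.5}-12>0 .$$

By Lemma 2, S-LMS diverges in the mean for all sufficiently small $p>0$. Yet $\mu B=32/q<2$, so LMS is mean-square stable, and the step-size condition of Theorem 1 holds as well. Theorem 3 guarantees stability for $\mu\le1/(160\sqrt2\,q)$. Its dependence on the memory is therefore of the correct order for this filter.

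## 7. CONCLUSION

We have proved mean-square stability of S-LMS for bounded stationary inputs without assuming independent input vectors. Over $m$-dependent vector inputs, the resulting step-size bound has the optimal order in the eigenvalue spread, the memory and the number of blocks. Under independence none of these quantities restricts $\mu B$. Under dependence, a step size that is safe for LMS can make S-LMS diverge even in the mean.

The constants have not been optimized, and those in Section 5 are large. Two questions are left open: whether the factor $\sqrt\kappa$ is necessary for tapped delay lines, and what the corresponding limit is for unbounded dependent inputs.
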